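# Estimating Persistence Intensity Functions at the Rate of the Pooled Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence intensity function summarizes a random persistence diagram by the density of its weighted mean. Chen, Wang, Rinaldo and Wasserman (2015) estimated it from $N$ diagrams with mean integrated square error $O(N^{-2/3})$, assuming that it has two derivatives. We study the diagrams of holes in point clouds of $n$ points each, under the distance function. We show that the sampling variance of their estimator is of order $1/(Nn\tau^2)$ at bandwidth $\tau$, uniformly in $n$. We also show that, for the lifetime weight, their smoothness assumption fails and their estimator is limited to the rate $(Nn)^{-1/2}$. A modified estimator attains $(Nn)^{-2/3+\varepsilon}$ for a smooth sampling density, with no assumption on the intensity. In particular, one large diagram suffices for estimation and testing.

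## 1 Introduction

Topological data analysis describes a data set through features such as loops and voids. Given $\mathcal X=\{X_1,\dots,X_n\}\subset\mathbb R^d$, one follows the lower level sets of the distance function and records the birth and death of each feature in a persistence diagram. When there are $N$ data sets, we need a summary of $N$ diagrams.

One such summary is the intensity function, proposed in [13] and formalized by Chen, Wang, Rinaldo and Wasserman [7]. Their main theorem bounds the mean integrated square error (MISE) of a kernel estimator by $O(\tau^4)+O(1/(N\tau^2))$ when the intensity is twice differentiable.

Several refinements followed. Chazal and Divol [5] proved that the intensity exists and studied cross-validation. Wu, Kim and Rinaldo [22] obtained sup-norm rates and minimax lower bounds for Hölder intensities. Regression and testing are treated in [19] and [15]. Rates in transport distance appear in [9] and, for wavelet estimators, in [14]. These rates improve with $N$ only, and those for the intensity itself assume its smoothness.

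A second line of work lets $n$ grow. It gives limit theorems for a fixed test function of the diagram [10, 16, 17], whereas a kernel estimator uses test functions that concentrate as $\tau\to0$. Near a percolation threshold, one data point can affect the pairing of distant births and deaths. The functional limit theorem of [2] avoids this difficulty by discarding spatially large features.

In this paper we obtain rates in terms of the total number of points $Nn$, and we prove the regularity that they require. For clouds with a common smooth density, the results compare as follows.

| Estimator | Assumption on the intensity | MISE |
|---|---|---|
| Kernel, from [7] | two derivatives | $O(N^{-2/3})$ |
| Kernel, Theorem 4(i) | two derivatives, uniformly in $n$ | $O((Nn)^{-2/3})$ |
| Kernel, lifetime weight, Theorem 4(ii) | none | at least $c(Nn)^{-1/2}$ |
| Thresholded, Theorem 5 | none | $O((Nn)^{-2/3+\varepsilon})$ |

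We treat homology of degree $d-1$ for every $d\ge2$: loops in the plane, voids in space, and so on. In the plane this is the only degree with a two-dimensional intensity. Death times are restricted to a fixed, arbitrary multiple of the typical spacing $n^{-1/d}$. The spatial size of the features is unrestricted.

## 2 The Persistence Intensity Function

We use the two-stage model of [7]. Distributions $P_1,\dots,P_N$ are drawn independently from a law $\Pi$, and the $i$-th cloud consists of $n\ge 2d+1$ independent points from $P_i$.

We measure length in units of the spacing, so we set $Y_j=n^{1/d}X_j$ and $f(x)=\min_j|x-Y_j|$. Let $\mathcal D$ be the degree $d-1$ diagram of the lower level sets of $f$. Its points are written $z=(b,u)$, with birth $b$ and death $u$. For a weight $w$, define
$$\Phi=\frac1n\sum_{z\in\mathcal D}w(z)\,\delta_z .$$
We fix $R\ge2$ and assume that $w$ is smooth on $\mathbb R^2$, vanishes for $u\ge R$, and satisfies $0\le w\le u-b$ for $0\le b\le u$. We call $w$ a *lifetime weight* if $w=u-b$ at least for $u\le1$.

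**Remark.** For fixed $n$, the factors $n^{1/d}$ and $1/n$ are a change of units. They keep the intensity of order one as $n$ grows; see Lemma 1 and (10).

**Lemma 1.** *Suppose that $P$ has a density bounded by $A$. Then $\mathbb E_P\Phi$ has a density $\kappa_P$, supported in $\{0\le b\le u\le R\}$ and bounded by a constant depending only on $d,A,R$.*

The function $\kappa_P$, which depends on $n$, is the *persistence intensity* of $P$. The population intensity and the variance between populations are
$$\kappa=\mathbb E_\Pi\kappa_P,\qquad V_\Pi=\mathbb E_\Pi\|\kappa_P-\kappa\|_2^2 .$$
Note that $V_\Pi=0$ when all clouds have the same distribution. With $K_\tau(x,y)=\tau^{-2}K(x/\tau)K(y/\tau)$, the estimator of [7] is
$$\hat\kappa_N=\frac1N\sum_{i=1}^NK_\tau*\Phi_i .$$

We will also describe a feature by its shape $\beta=b/u$ and its scale $v=\log u$. Define
$$G_P(\beta,v)=e^v\kappa_P(\beta e^v,e^v).$$
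Since $db\,du=u^2\,d\beta\,dv$, this transformation preserves $L^2$ distances. Moreover, $G_P$ is the intensity in the coordinates $(\beta,v)$ for the weight $w/u\le1$.

## 3 Statistical Analysis

We use the following assumptions. The first three are required for $\Pi$-almost every $P$.

- **(A1)** $P$ has a density $p\le A$ that vanishes outside $[0,1]^d$.
- **(A2)** $p$ is $A$-Lipschitz on $[0,1]^d$.
- **(A3)** $p\in C^k(\mathbb R^d)$, and its derivatives up to order $k$ are bounded by $A$.
- **(K)** $K$ is a bounded, continuous, symmetric probability density with $K(0)>0$ and finite variance.

Assumptions (A1–3) concern the data rather than the diagrams. Throughout, $T=Nn$. The positive constants $c,C$ may depend on $d,A,R,w$, the kernels and the parameters $k,q,\varepsilon$. They never depend on $n,N,\tau,P$ or $\Pi$.

The first lemma shows that the points of a diagram fluctuate hardly more than independent points would.

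**Lemma 2.** *Assume (A1).*

*(a) Let $Z$ be the number of diagram points with $u<R$ that appear or disappear when $Y_n$ is deleted. Then $\mathbb E_PZ^2\le C$.*

*(b) Let $0\le\varphi\le1$ be measurable and zero for $u\ge R$, and put $F=\sum_{i=1}^N\sum_{z\in\mathcal D_i}\varphi(z)$. Conditionally on $P_1,\dots,P_N$, for every $q\ge2$,*
$$\big(\mathbb E|F-\mathbb EF|^q\big)^{1/q}\le C(\log T)^C\big(\sqrt{\mathbb EF}+1\big).$$

The next lemma replaces the smoothness assumption on the intensity.

**Lemma 3.** *(a) Assume (A1–2). For $h\in\mathbb R^2$ with $|h|=\delta\in(0,1/2]$,*
$$\|\kappa_P(\cdot+h)-\kappa_P\|_1+\|G_P(\cdot+\delta,\cdot)-G_P\|_1\le C\delta\log^C(2/\delta).$$
*(b) Assume (A1) and (A3). For every smooth, compactly supported $\varphi$,*
$$\Big|\int G_P\,\partial_v^k\varphi\;d\beta\,dv\Big|\le C\|\varphi\|_\infty .$$

Thus the intensity has bounded variation up to logarithms, and it is much smoother in the scale direction. We first apply the lemmas to the kernel estimator. Write $B(\tau)=\|K_\tau*\kappa-\kappa\|_2^2$ for its squared bias.

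**Theorem 4.** *Assume (A1) and (K).*

*(i) For all $N$, $n$ and $\tau>0$,*
$$\mathbb E\|\hat\kappa_N-\kappa\|_2^2\le B(\tau)+\frac{C}{Nn\tau^2}+\frac{V_\Pi}{N}.$$
*If $\nabla^2\kappa\in L^2$, then $B(\tau)\le C\tau^4\|\nabla^2\kappa\|_2^2$. Under (A2), $B(\tau)\le C\tau\log^C(2/\tau)$ for $\tau\le1/2$.*

*(ii) Assume (A2), and let $w$ be a lifetime weight. There are constants $n_0,\tau_0>0$ such that, for $n\ge n_0$ and $\tau\le\tau_0$,*
$$\mathbb E\|\hat\kappa_N-\kappa\|_2^2\ge c\tau^2+\frac{c}{Nn\tau^2}\ge 2c\,(Nn)^{-1/2}.$$

The variance expansion in [7] is taken as $\tau\to0$ with $n$ fixed. Its remainder contains the covariances of all pairs of points in a diagram. Part (i) controls these covariances uniformly in $n$ and $\tau$. If $\|\nabla^2\kappa\|_2$ is bounded, the bandwidth $\tau=(Nn)^{-1/6}$ gives the MISE $O((Nn)^{-2/3})+V_\Pi/N$.

Part (ii) shows that the variance bound is sharp. It also shows that the bias is not of order $\tau^4$ for a lifetime weight, because the intensity rises from the diagonal at least as fast as $\sqrt{u-b}$.

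To recover the exponent $2/3$, we smooth in the scale direction and apply wavelet thresholding [11] in the shape direction. Fix $0<\varepsilon<1/5$ and set
$$k=\lceil1/\varepsilon\rceil,\qquad\lambda=T^{-\varepsilon},\qquad t=T^{-1/2+2\varepsilon}.$$
Let $L$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k-1$. Put $L_\lambda=\lambda^{-1}L(\cdot/\lambda)$. Let $H$ range over the orthonormal Haar basis of $L^2[0,1]$, and let $I_H$ be the support of $H$. Define
$$\hat\theta_H(v)=\frac1T\sum_{i=1}^N\sum_{(b,u)\in\mathcal D_i}\frac{w(b,u)}u\,H(b/u)\,L_\lambda(v-\log u).$$
For $0\le b\le u$ and $1/T\le u\le R$, the estimator is
$$\tilde\kappa_N(b,u)=\frac1u\sum_{|I_H|\ge1/T}\hat\theta_H(\log u)\,\mathbf 1\{|\hat\theta_H(\log u)|>t\}\,H(b/u),$$
and it is zero elsewhere. It uses only the diagrams and the number $n$. Our main result is the following.

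**Theorem 5.** *Assume (A1–3) with $k=\lceil1/\varepsilon\rceil$. For all $N$ and $n$,*
$$\mathbb E\int(\tilde\kappa_N-\kappa)^2\,db\,du\le C\,(Nn)^{-2/3+3\varepsilon}+\frac{2V_\Pi}N .$$

The integral extends up to the diagonal. For a common distribution, a lifetime weight and $\varepsilon<1/18$, this rate is polynomially faster than the lower bound of Theorem 4(ii), even when $n$ is fixed.

It was noted in [7] that the individual intensities $\kappa_{P_i}$ cannot be estimated consistently, since each yields only one diagram. This changes when the clouds grow. Theorem 5, with $N=1$ and $\Pi$ a point mass, estimates $\kappa_{P_i}$ from $\mathcal D_i$ alone with MISE at most
$$e_n=Cn^{-2/3+3\varepsilon}.$$

## 4 Applications of Intensity Functions

Let $\tilde\kappa^{(i)}$ be the estimator computed from $\mathcal D_i$ alone, and let $\Delta_{ij}=\|\tilde\kappa^{(i)}-\tilde\kappa^{(j)}\|_2$. Under the assumptions of Theorem 5, Markov's inequality gives $\|\tilde\kappa^{(i)}-\kappa_{P_i}\|_2<\delta/4$ with probability at least $1-16e_n/\delta^2$.

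### 4.1 Clustering

Suppose that any two of the intensities $\kappa_{P_i}$ are either equal or at least $\delta$ apart in $L^2$. Link $i$ and $j$ when $\Delta_{ij}<\delta/2$. By the triangle inequality, this recovers the groups exactly with probability at least $1-16Ne_n/\delta^2$.

### 4.2 Two Sample Tests

With one diagram from each population, a test that permutes diagrams is uninformative. We can instead reject $H_0:\kappa_{P_1}=\kappa_{P_2}$ when $\Delta_{12}\ge\delta/2$. Against alternatives at distance at least $\delta$, both error probabilities are at most $32e_n/\delta^2$. The test is therefore consistent at separation $\delta=n^{-1/3+2\varepsilon}$.

## 5 Conclusion

For holes in point clouds, the sampling error of an intensity estimate is governed by the total number of points. The intensity is too rough for ordinary kernel smoothing to reach the exponent $2/3$, but thresholding comes arbitrarily close to it.

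We do not claim that this exponent is minimax over sampling densities. Our constants depend on the cutoff $R$. The proofs use Alexander duality, and they do not cover intermediate homological degrees or diagrams of kernel density estimators.

## Appendix A. Proofs

The rescaled points have density $p_n(y)=p(n^{-1/d}y)/n\le A/n$. We use two standard facts about a fixed semialgebraic family [3]. Its sets have a uniformly bounded number of connected components. If it consists of functions of one variable, these have a uniformly bounded number of monotone pieces.

### A.1 Geometric preliminaries

For an affinely independent set $\sigma$, let $c(\sigma)$ and $\rho(\sigma)$ be the center and radius of its smallest circumsphere.

**One radius.** Fix $j\le d$ affinely independent points with circumradius $a$, and add a point $y$. Let $x\in\mathbb R^{j-1}$ be the projection of $y$ on their affine hull, with origin at their circumcenter. Let $q$ be the distance from $y$ to that hull.

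The new circumcenter has height $h=(|x|^2+q^2-a^2)/(2q)$, and the new radius is $s=\sqrt{a^2+h^2}$. Lebesgue measure in $y$ becomes a constant times $q^{d-j}\,dx\,dq$. The level sets of $h$ lie on spheres of radius $s$, and $|\nabla h|=s/q\ge1/2$. By the coarea formula, $h$ has bounded density on $\{s\le R\}$. Hence the density of $s$ is at most
$$\frac{Cs}{\sqrt{s^2-a^2}},\qquad a<s\le R. \tag{1}$$

Since $R$ is arbitrary, samples are almost surely *generic*. This means that sets of $2,\dots,d+1$ points are affinely independent, have distinct circumradii, and have no further point on their circumspheres.

**Two radii.** Let $\sigma$ and $\gamma$ be labelled sets of $d$ and $d+1$ variable points. If they overlap, choose a common vertex $o=o'$. Otherwise choose $o\in\sigma$ and $o'\in\gamma$. We call these vertices *anchors*, and always take the smallest available labels. Fix the anchors and give the other points Lebesgue measure. On $\{b<u<R\}$,
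$$\text{the density of }(b,u)=(\rho(\sigma),\rho(\gamma)),\text{ multiplied by }w(b,u),\text{ is at most }C. \tag{2}$$

Indeed, by homogeneity $\rho(\sigma)$ has density $Cb^{d(d-1)-1}\le C$. Now fix $\sigma$. If $\sigma\subset\gamma$, apply (1) and use $wu/\sqrt{u^2-b^2}\le R$. Otherwise $\gamma\setminus\sigma$ contains two points that are not anchors. Applying (1) to each of them bounds the density of $u$ by
$$C\int_a^u\frac{us\,ds}{\sqrt{u^2-s^2}\sqrt{s^2-a^2}}=\frac{C\pi u}2,$$
where $a$ is the circumradius of the rest of $\gamma$. All remaining points range over bounded sets, so (2) follows.

**The pairing.** A subset of a configuration is *critical* if its circumcenter lies in the relative interior of its convex hull and its closed circumball contains no other point. We use the following standard consequence of the Morse theory of distance functions and Alexander duality [1, 12].

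For a generic configuration, each point of $\mathcal D$ is simple and equals $(\rho(\sigma),\rho(\gamma))$ for a critical $d$-set $\sigma$ and a critical $(d+1)$-set $\gamma$. Let $\sigma$ be any critical $d$-set and put $b=\rho(\sigma)$. The two short open segments leaving $c(\sigma)$ perpendicularly to $\sigma$, which we call its *sides*, lie in $\{f>b\}$. Let $m_+,m_-\in(b,\infty]$ be the suprema of $f$ over the components of $\{f>b\}$ containing them. Then $\sigma$ produces a point of $\mathcal D$ exactly when $m_+\ne m_-$. Its death time is $\min(m_+,m_-)$, attained at $c(\gamma)$ in the corresponding component.

In any configuration, we say that $\sigma$ and $\gamma$ are *paired* if both are critical, $\rho(\gamma)<R$, and $(\rho(\sigma),\rho(\gamma))\in\mathcal D$.

### A.2 The pairing is local

We need a quantitative form of stabilization, a notion developed in [20]. Put $g=\min(f,R)$, and call a location *deep* if $g=R$ there. The value $g(x)$ depends only on the points at distance less than $R$ from $x$.

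For $a\in\mathbb Z^d$, let $\Lambda_a(r)=a+(-r,r)^d$, and let $M_a$ count the points in $\Lambda_a(R+2)$. A critical $d$-set *belongs to $a$* if $c(\sigma)\in a+[0,1)^d$ and $\rho(\sigma)<R$. There are at most $M_a^d$ such sets. Let $\mathcal D(a)$ consist of the diagram points with $u<R$ that they produce.

For $r\ge2$, call a side of such a $\sigma$ *unresolved* if its component in $\{g>\rho(\sigma)\}\cap\Lambda_a(r)$ contains no deep location and has closure meeting $\partial\Lambda_a(r)$. Let $U_a(r)$ be the event that some set belonging to $a$ has an unresolved side. This event decreases with $r$ and depends only on the points in $\Lambda_a(r+R)$.

For a resolved side, either a deep location has been found or the whole component lies in the box. In both cases $\min(m_\pm,R)$ is determined. This gives the following property.

**(L)** If $U_a(r)$ fails, then $\mathcal D(a)$ is the same for all generic configurations that agree with the given one in $\Lambda_a(r+R)$. Moreover, every $\gamma$ paired with a set belonging to $a$ has $c(\gamma)\in\Lambda_a(r)$.

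To bound the probability of $U_a(r)$ we use a graph lemma. It is a form of Marx's anti-isolation lemma (see [21]), and we include the branching proof from the theory of important separators [6, 18]. Important separators are applied to a different percolation problem in [8].

**Lemma 6.** *Consider a finite graph with a set of terminal vertices and a nonempty set $Y$ of roots. Let $\operatorname{cost}(X)$ be the number of edges leaving $X$ plus the number of terminals in $X$. Call $X\supset Y$ $s$-admissible if $\operatorname{cost}(X)\le s$ and every vertex of $X$ is joined to $Y$ within $X$. Then the union of all $s$-admissible sets contains at most $s4^s$ terminals.*

**Proof.** Let $\mu=\min_{X\supset Y}\operatorname{cost}(X)$. We prove the bound $s2^{2s-\mu}$ by induction on $2s-\mu$. If $\mu>s$, there are no admissible sets, and this covers the base case.

Otherwise let $Z$ be a largest minimizer. The cost is submodular, so every admissible $X$ satisfies
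$$\operatorname{cost}(X\cup Z)\le\operatorname{cost}(X)+\operatorname{cost}(Z)-\operatorname{cost}(X\cap Z)\le s.$$
If no edge leaves $Z$, then every admissible $X$ lies in $Z$, which has at most $s$ terminals. Otherwise fix an edge $xy$ with $x\in Z$ and $y\notin Z$.

- If $y\in X$, then $X\cup Z$ is $s$-admissible for the roots $Z\cup\{y\}$. For these roots the minimal cost is at least $\mu+1$.
- If $y\notin X$, delete the edge $xy$. Then $X\cup Z$ is $(s-1)$-admissible for the roots $Z$, and the minimal cost is at least $\mu-1$.

In both cases $2s-\mu$ decreases by at least one. Adding the two bounds completes the induction. $\square$

**Lemma 7.** *Let a configuration consist of $m\le n$ i.i.d. points with density at most $A/n$, together with at most $k_0$ fixed points. Then $\mathbb P(U_a(r))\le Ce^{-c\sqrt r}$ for $r\ge2$. The constants depend only on $d,A,R,k_0$.*

**Proof.** Write $\Lambda(r)=\Lambda_a(r)$. In Steps 1–3 we replace the $m$ random points by a Poisson process with the same mean measure. Its intensity is at most $A$.

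*Step 1: one level and one starting point.* Condition on the points in $\Lambda(R+2)$. They determine the sets belonging to $a$, and a point of $\Lambda(2)$ on each side. Fix one such point $x_0$, and let $b<R$ be the radius of its set.

Let $\mathcal C_r$ be the component of $x_0$ in $\{g>b\}\cap\Lambda(r)$. Let $E_r$ be the event that this side is unresolved, and let $\alpha_r$ be its conditional probability. Since $\mathbb EM_a^d\le C$, it suffices to bound $\alpha_r$ uniformly in the conditioning.

For $z\in\mathbb Z^d$, define the block $B_z=Rz+[0,R)^d$, and let $B_z^j$ be the union of the blocks $B_x$ with $|x-z|_\infty\le j$. Fix $r\ge2$ and a large $\ell$. Call $z$ *eligible* if $B_z^7$ avoids $\Lambda(r+R)$ and all the fixed points. Call $z$ *light* if $B_z^7$ contains at most $M$ Poisson points. The constant $M$ is chosen in Step 3. For eligible $z$, put
$$W_z=E_{r+\ell}\cap\{z\text{ is light}\}\cap\{\mathcal C_{r+\ell}\cap B_z\neq\emptyset\}.$$

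*Step 2: emptying a block.* We claim that
$$\sum_z\mathbb P(W_z)\le C\alpha_r. \tag{3}$$
Let $W_z'$ be the event that $B_z^1$ is empty and that $W_z$ has positive conditional probability given the points outside $B_z^1$. By independence,
$$\mathbb P(W_z')\ge e^{-A(3R)^d}\,\mathbb P(W_z).$$
Also $W_z'\subset E_r$, because $W_z\subset E_r$ and $E_r$ does not depend on the points in $B_z^1$. So (3) follows if only boundedly many of the events $W_z'$ can occur together.

Fix a configuration $\eta'$, with truncated distance function $g'$. Form a finite graph whose vertices are the pairs $(x,O)$, where $x\in\mathbb Z^d$ and $O$ is a component of
$$\{g'>b\}\cap\Lambda(r+\ell)\cap\operatorname{int}B_x^1 .$$
Join two vertices when their sets intersect. The terminals are the vertices containing a deep location of $\eta'$. The root is one vertex containing $x_0$.

Suppose that $\eta'\in W_z'$. Adding suitable points in $B_z^1$ gives a configuration $\eta\in W_z$. Let $g\le g'$ be its truncated distance function and $\mathcal C$ its component $\mathcal C_{r+\ell}$. Let $X_z$ be the set of vertices that meet $\mathcal C$. These open sets cover the connected set $\mathcal C$, so $X_z$ is connected and contains the root. Every location in $B_z$ is deep for $\eta'$, so $X_z$ contains a terminal with index $z$.

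Now take $(x,O)\in X_z$ with $|x-z|_\infty\ge4$. Then $g=g'$ on $B_x^1$, and hence $O\subset\mathcal C$. This vertex is therefore not a terminal, and all its neighbors lie in $X_z$.

Thus only vertices with $|x-z|_\infty\le5$ contribute to the cost of $X_z$. Each of them is a component of a box with at most $M$ balls removed, since $z$ is light and eligible. It follows that $\operatorname{cost}(X_z)\le s$ for some $s=s(M,d)$. By Lemma 6, at most $s4^s$ indices $z$ satisfy $\eta'\in W_z'$. This proves (3).

*Step 3: many blocks are light.* Put $j=\lfloor\ell/(2R)\rfloor$. On $E_{r+\ell}$, the component contains a path outside $\Lambda(r+9R)$ that runs from the boundary of that box to within distance one of $\partial\Lambda(r+\ell)$. For large $\ell$, it therefore meets a chain of $j$ distinct blocks whose consecutive indices are at sup-distance one and whose sets $B_z^7$ avoid $\Lambda(r+R)$. At most $15^dk_0$ of these blocks are ineligible.

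There are at most $C(r+\ell)^d3^{dj}$ such chains. Among any $j/2$ blocks, at least $j/(2\cdot15^d)$ have congruent indices modulo $15$, and hence disjoint sets $B_z^7$. So the probability that some chain has at least $j/2$ blocks that are not light is at most
$$C(r+\ell)^d\,3^{dj}\,2^j\;\mathbb P\big(\mathrm{Poisson}(A(15R)^d)>M\big)^{j/(2\cdot15^d)}.$$
Choose $M$ so that this is at most $C(r+\ell)^de^{-j}$. Outside this event, and for large $\ell$, the event $E_{r+\ell}$ forces at least $j/3$ of the $W_z$ to occur. By (3),
$$\alpha_{r+\ell}\le\frac C\ell\,\alpha_r+C(r+\ell)^de^{-\ell/(2R)} .$$
Take a large integer $\ell$, so that $C/\ell\le1/2$, and iterate $\ell$ times from $r=2$. This gives $\alpha_{2+\ell^2}\le Ce^{-c\ell}$. Monotonicity in $r$ completes the Poisson case.

*Step 4: fixed sample size.* Let $m\ge1$, and let $\vartheta$ be the probability that one random point lies in $\Lambda(r+R)$. Within this box, the likelihood ratio of the $m$-sample to the Poisson process, at a configuration of $i$ points, is
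$$\frac{\mathbb P(\mathrm{Poisson}(m(1-\vartheta))=m-i)}{\mathbb P(\mathrm{Poisson}(m)=m)}.$$
By Stirling's formula, the ratio is at most $C$ if $\vartheta\le1/2$, and it is always at most $C\sqrt m$. If $\vartheta>1/2$, then $m\le n\le Cr^d$. The resulting factor $Cr^{d/2}$ is absorbed by decreasing $c$. $\square$

Let $S_a$ be the smallest integer $r\ge2$ for which $U_a(r)$ fails. Lemma 7 gives $\mathbb P(S_a>r)\le Ce^{-c\sqrt r}$.

### A.3 Proofs of the main results

**Proof for Lemma 1.** As in [5], we sum over the simplices responsible for a birth and a death. Group the pairs $(\sigma,\gamma)$ by the size of their overlap. By exchangeability, $\int\varphi\,d\mathbb E_P\Phi$ is a sum of $d+1$ terms, with coefficients in $[0,1]$, of the form
$$\int(\varphi w)(\rho(\sigma),\rho(\gamma))\;\mathbb P(\text{paired}\mid\sigma,\gamma)\;p_n(o)\,do\prod_{y\in(\sigma\cup\gamma)\setminus\{o\}}np_n(y)\,dy. \tag{4}$$
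Apply (L) and Lemma 7, with $\sigma\cup\gamma$ as the fixed points. The conditional probability is then at most $Ce^{-c\sqrt{|o-o'|}}$. Bound each factor $np_n$ by $A$, apply (2), and integrate over the anchors. For $\varphi\ge0$, the result is at most $C\int\varphi$. $\square$

**Proof for Lemma 2.** (a) Compute $S_a$ and $M_a$ from $Y_1,\dots,Y_{n-1}$. By (L),
$$Z\le\sum_a2(M_a+1)^d\,\mathbf 1\{|Y_n-a|_\infty<S_a+R\}.$$
Condition on $Y_n$. All moments of $M_a$ are bounded. By the Cauchy–Schwarz inequality and Lemma 7, the $a$-th term has $L^2$ norm at most $Ce^{-c\sqrt{|Y_n-a|}}$. The sum of these bounds is at most $C$.

(b) In this proof, $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable. Let $F_l'$ be the value of $F$ when the $l$-th of the $T$ independent points is resampled. Put
$$V^+=\sum_l\mathbb E\big[(F-F_l')_+^2\mid\text{sample}\big].$$
Theorems 2 and 4 of [4] together state the following. If $(F-F_l')_+\le M$ for all $l$, where $M$ is a function of the sample, then
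$$\|F-\mathbb EF\|_q\le C_q\big(\|V^+\|_{q/2}^{1/2}+\|M\|_q\big). \tag{5}$$

In each cloud, only the at most $Cn$ unit cubes meeting $[0,n^{1/d}]^d$ matter. Let $S^*$ and $M^*$ be the maxima of $S_a$ and $M_a$ over these cubes and over all clouds. Put $\Gamma=C(S^*)^d(M^*+1)^d$. A union bound gives $\|\Gamma\|_{2q}\le C(\log T)^C$.

Attach to each $z\in\mathcal D_i(a)$ its box $\Lambda_a(S_a+R)$. With a large enough constant, $\Gamma$ bounds three quantities in each cloud:

- the number of diagram points whose box contains any given location;
- the number of sample points in any box;
- $A$ times the volume of any box.

By (L), the point $z$ survives a resampling in its own cloud unless the old or the new sample point lies in its box. Therefore $(F-F_l')_+\le2\Gamma$ and
$$\sum_l\mathbb E\big[(F-F_l')_+\mid\text{sample}\big]\le2\Gamma F .$$
Hence $V^+\le4\Gamma^2F$. Write $x=\|F-\mathbb EF\|_q$, which is finite. By (5) and Hölder's inequality,
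$$x\le C\|\Gamma\|_{2q}\big(\sqrt{\mathbb EF+x}+1\big).$$
Solving for $x$ proves the claim. $\square$

**Proof for Lemma 3(a).** *Step 1: truncation.* Fix a large $r$. Let $I$ be the indicator that $|o-o'|\le r/2$ and that $\sigma,\gamma$ are paired in the part of the sample within distance $r$ of $o$. Define $\kappa^r$ by using $I$ in place of the true pairing in (4). Let $G^r$ be its transform to the coordinates $(\beta,v)$.

Put $r'=r/(4\sqrt d)-R$. If $\sigma$ belongs to $a$ and $U_a(r')$ fails, then (L) shows that $I$ equals the true indicator for every $\gamma$. In any case, $\sigma$ has at most one true partner. It has at most $d$ partners with $I=1$, one for each possible anchor. Since $w/u\le1$ and $w\le R$,
$$\|\kappa_P-\kappa^r\|_1+\|G_P-G^r\|_1\le\frac Cn\sum_a\mathbb E\big[M_a^d\mathbf 1_{U_a(r')}\big]\le Ce^{-c\sqrt r}, \tag{6}$$
where the sum has at most $Cn$ terms.

We will show that, for smooth compactly supported $\varphi$,
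$$\Big|\int\kappa^r\partial_b\varphi\Big|+\Big|\int\kappa^r\partial_u\varphi\Big|\le Cr^C\|\varphi\|_\infty. \tag{7}$$
Applying (7) to $\varphi(b/u,\log u)$ gives the same bound for $\int G^r\partial_\beta\varphi$. The translations in the lemma therefore change $\kappa^r$ and $G^r$ by at most $Cr^C\delta$ in $L^1$. Together with (6), the choice $r=C\log^2(2/\delta)$ proves the lemma.

*Step 2: variation along a line.* Fix an overlap size and the anchors. Fix also the sample points outside $\sigma\cup\gamma$ that lie within distance $r$ of $o$, and let $m$ be their number. Let $\xi$ list the remaining points of $\sigma\cup\gamma$, each relative to its anchor. Put
$$J(\xi)=w(b,u)\,I\prod np_n(y),$$
where the product runs over these remaining points. The anchor $o'$ either equals $o$ or ranges over a set of volume $Cr^d$, and each moment of $m$ is bounded by a power of $r$. It therefore suffices to bound $|\int J\,\partial_b\varphi\,d\xi|$ and $|\int J\,\partial_u\varphi\,d\xi|$ by
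$$C(m+1)^C\|\varphi\|_\infty. \tag{8}$$

Where $I=1$, we have $|\xi|\le C$, and $b,u$ are the radii of the smallest balls enclosing $\sigma,\gamma$. We use these enclosing radii to define $b,u$ for all $\xi$. They are convex, Lipschitz, semialgebraic and homogeneous of degree one.

By the nerve theorem, $I$ is determined by the criticality conditions and by comparing the enclosing radii of sets of at most $d+1$ points with each other and with $R$. These are at most $C(m+1)^C$ semialgebraic conditions of bounded complexity. So $I$ changes value at most $C(m+1)^C$ times along any line in $\xi$-space. By (A2), each factor $np_n$ is bounded and has bounded variation along a bounded segment, including at most two jumps at the boundary of the cube.

*Step 3: moving both simplices.* Use polar coordinates $\xi=s\omega$ with $|\omega|=1$. Along a ray,
$$\frac{b\,\partial_b\varphi+u\,\partial_u\varphi}{b}=\frac1{b(\omega)}\frac{d\varphi}{ds}.$$
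By Step 2, the product of $J$ and the polar Jacobian has variation at most $C(m+1)^C$ in $s$. For a vertex $y\ne o$ of $\sigma$ we have $1/b\le2/|y-o|$, which is locally integrable because $d\ge2$. By homogeneity, $1/b(\omega)$ is integrable on the sphere. Integration by parts in $s$ now gives the bound (8) for the operator $\partial_b+(u/b)\partial_u$.

*Step 4: moving only the death simplex.* Fix $\sigma$, and use polar coordinates $s\omega$ for the part of $\xi$ that describes $\gamma\setminus\sigma$. Now $b$ is constant and $u(s)$ is convex. At $s=0$, the set $\gamma$ collapses to $\sigma\cap\gamma$ or to a single point, so $u(0)\le b$. Hence $u'(s)\ge(u-b)/s>0$ on the interval where $u>b$, with $u'$ the right derivative. Almost everywhere on that interval,
$$w\,\partial_u\varphi=\frac w{u-b}\cdot\frac{u-b}{u'(s)}\cdot\frac{d\varphi}{ds}.$$
The first factor is a smooth function of $(b,u)$, since $w$ vanishes on the diagonal. The second takes values in $[0,s]$ and belongs to a fixed semialgebraic family, so its variation for $s\le C$ is uniformly bounded.

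Integration by parts and Step 2 give (8) for $\partial_u$. They also give (8) for $(u/b)\partial_u$, because $1/b$ is integrable over $\sigma$. Subtracting the latter from the operator of Step 3 gives (8) for $\partial_b$. This proves (7). $\square$

**Proof for Lemma 3(b).** Let $\mu=n^{-1}\mathbb E\sum_{z\in\mathcal D}\delta_z$, in the coordinates $(\beta,v)$. Let $\psi$ be smooth, compactly supported and zero for $v\ge\log R$. We first show that
$$\Big|\int\partial_v^k\psi\,d\mu\Big|\le C\sup_{[0,1]\times\mathbb R}|\psi|. \tag{9}$$
Normalize the supremum to one. For a configuration $\mathcal Y$, let $\Psi(\mathcal Y)$ be the sum of $\psi$ over its diagram. Dilating $\mathcal Y$ by $e^s$ fixes $\beta$ and adds $s$ to $v$. So the integral in (9) equals
$$\frac1n\,\frac{d^k}{ds^k}\Big|_{s=0}\mathbb E\Psi(e^s\mathcal Y).$$

The dilated points have density $e^{-ds}p_n(e^{-s}y)$. For $1\le i\le k$, let $q_i$ be its $i$-th derivative in $s$ at zero. By (A1) and (A3), $q_i$ is supported in $[0,n^{1/d}]^d$, is bounded by $C/n$, and has integral zero.

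By the product rule, the $k$-th derivative of $\mathbb E\Psi(e^s\mathcal Y)$ is a sum over $1\le j\le\min(k,n)$ of at most $Cn^j$ terms of the form
$$\int\mathbb E\Psi(\mathcal Y'\cup\{y_1,\dots,y_j\})\prod_{l=1}^jq_{i_l}(y_l)\,dy_l ,$$
where $\mathcal Y'$ is a sample of size $n-j$. Since each $q_i$ has integral zero, we may replace $\Psi$ here by
$$\Delta\Psi=\sum_{S\subset\{y_1,\dots,y_j\}}(-1)^{j-|S|}\,\Psi(\mathcal Y'\cup S).$$

Write $\Psi=\sum_a\Psi_a$, where $\Psi_a$ is the sum over $\mathcal D(a)$. At most $Cn$ indices $a$ contribute. Suppose that $y_1$ is the farthest of the $y_l$ from $a$, at sup-distance $r+R$ with $r\ge2$. If $U_a(r)$ fails for every $\mathcal Y'\cup S$ with $y_1\notin S$, then by (L) the terms of $\Delta\Psi_a$ cancel in pairs. Lemma 7 and the Cauchy–Schwarz inequality therefore give, for almost all $y_1,\dots,y_j$,
$$\mathbb E|\Delta\Psi_a|\le C\exp\big(-c\max_l|y_l-a|^{1/2}\big).$$
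The right side has a bounded integral over $(\mathbb R^d)^j$. Each of the $Cn^j$ terms is thus at most $Cn^{1-j}$ in absolute value, and (9) follows.

Finally, $G_P$ is the density of $\chi\mu$, where $\chi=e^{-v}w(\beta e^v,e^v)$. Each $v$-derivative of $\chi$ is bounded on $[0,1]\times\mathbb R$, because $w$ is smooth, $w(0,0)=0$, and $w=0$ for $u\ge R$. The product rule writes $\chi\,\partial_v^k\varphi$ as a linear combination of the functions $\partial_v^i(\varphi\,\partial_v^{k-i}\chi)$ with $0\le i\le k$. For $i\ge1$, apply (9) with $i$ in place of $k$. For $i=0$, use $\mu\{u<R\}\le n^{-1}\sum_a\mathbb EM_a^d\le C$. $\square$

**Proof for Theorem 4.** Put $V(P)=\mathbb E_P\|K_\tau*\Phi-K_\tau*\kappa_P\|_2^2$. Independence of the clouds and the law of total variance give
$$\mathbb E\|\hat\kappa_N-\kappa\|_2^2=B(\tau)+\frac1N\,\mathbb E_\Pi V(P)+\frac1N\,\mathbb E_\Pi\|K_\tau*(\kappa_P-\kappa)\|_2^2 .$$

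*Upper bounds.* The last term is at most $V_\Pi/N$. Deleting one point, while keeping the normalizations, changes $K_\tau*\Phi$ by at most $RZ\|K_\tau\|_2/n$ in $L^2$. Apply the Efron–Stein inequality [4, (3.6)] at each point of the plane and integrate. By Lemma 2(a),
$$V(P)\le n\cdot\frac{R^2\,\mathbb EZ^2\,\|K_\tau\|_2^2}{n^2}\le\frac C{n\tau^2}.$$

The Fourier transform of $K_\tau$ at frequency $\zeta$ differs from $1$ by at most $C\tau^2|\zeta|^2$. Plancherel's identity gives the first bias bound. For the second, Jensen's inequality and Lemma 1 give
$$B(\tau)\le C\int K_\tau(h)\,\|\kappa(\cdot-h)-\kappa\|_1\,dh .$$
By Lemmas 1 and 3(a), the norm inside is at most $C(\tau+|h|)\log^C(2/\tau)$. Integrating proves (i).

*Lower bound on the variance.* By (A2), $p\ge1/2$ on a cube of side $c$. So $1/2\le np_n\le A$ on a cube $Q$ of volume $cn$. For $n\ge n_0$, place at least $cn$ disjoint cubes of side $4R+3$ in $Q$. Call such a cube *isolated* if it contains exactly $d+1$ sample points, all in its central unit cube. Each cube is isolated with probability at least $c$.

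Condition on which cubes are isolated, on the labels of the points in each of them, and on the positions of all other points. The points in isolated cubes are then independent, with densities between $1/(2A)$ and $2A$ on their unit cubes. Below level $R$, the balls around an isolated group meet no other balls. Each group therefore adds an independent term $\chi/n$ to $K_\tau*\Phi$, where $\chi$ is either zero or $w(z)K_\tau(\cdot-z)$.

With probability at least $c$, the group is close to a regular simplex of circumradius $1/4$, and then $w(z)\ge c$. So $\mathbb E\|\chi\|_2^2\ge c/\tau^2$. On the other hand, (2) gives $\|\mathbb E\chi\|_2^2\le C$. For $\tau\le\tau_0$, summing the conditional variances and taking expectations yields $V(P)\ge c/(n\tau^2)$.

*Lower bound on the bias.* Let $\sigma$ be a $d$-set with anchor in the central half of $Q$, with shape close to a regular simplex, and with $b=\rho(\sigma)\in[1/4,1/2]$. Let $\nu$ be a unit normal to $\sigma$. Form $\gamma$ by adding the point
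$$y=c(\sigma)+h\nu+u\omega,\qquad u=\sqrt{b^2+h^2},$$
where $h>0$ is small and $\omega$ is a unit vector close to $\nu$.

The circumcenter $c(\sigma)+h\nu$ of $\gamma$ lies in the interior of its convex hull. At $h=0$, the hyperplanes of the facets other than $\sigma$ miss this center, so these facets have circumradius less than $b$. By continuity, this remains true for small $h$. The diagram of $\gamma$ alone is therefore $\{(b,u)\}$. With probability at least $c$, no other sample point lies within $2R+2$ of the anchor, and then $(b,u)\in\mathcal D$.

On this family of configurations, the density of $b$ is bounded below by homogeneity. For fixed $\sigma$, the density of $h$ is bounded below by the coarea computation preceding (1), since the height $q$ of $y$ is close to $u$. As $dh=u\,du/\sqrt{u^2-b^2}$, we obtain
$$\kappa_P(b,u)\ge c\sqrt{u-b}\qquad\text{for }\tfrac14\le b\le\tfrac12,\quad0<u-b<c. \tag{10}$$

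The same bound holds for $\kappa$. Now $K$ is nonnegative and bounded below near zero. So $K_\tau*\kappa\ge c\sqrt\tau$ on the strip $\{0.3\le b\le0.4,\ 0<b-u<c\tau\}$, where $\kappa=0$. Thus $B(\tau)\ge c\tau^2$, which completes (ii). $\square$

**Proof for Theorem 5.** Let $\bar\kappa=N^{-1}\sum_i\kappa_{P_i}$. Then $\mathbb E\|\bar\kappa-\kappa\|_2^2=V_\Pi/N$. It therefore suffices to condition on $P_1,\dots,P_N$ and prove
$$\mathbb E\|\tilde\kappa_N-\bar\kappa\|_2^2\le CT^{-2/3+3\varepsilon}.$$

We compute this norm in the coordinates $(\beta,v)$. The target becomes $G=N^{-1}\sum_iG_{P_i}$. It satisfies the bounds of Lemma 3, and Lemma 1 gives
$$0\le G\le Ce^v\,\mathbf 1\{v\le\log R\}.$$
In particular, the region $v<-\log T$ contributes at most $CT^{-2}$. Put $\mathcal V=[-\log T,\log R]$.

*Step 1: smoothing in scale.* Let $G_\lambda$ be the convolution of $G$ with $L_\lambda$ in $v$. Apply Taylor's formula with integral remainder to a test function $\varphi$. The vanishing moments of $L$ and Lemma 3(b) give
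$$\Big|\int(G_\lambda-G)\varphi\Big|\le C\lambda^k\|\varphi\|_\infty .$$
So $\|G_\lambda-G\|_1\le C/T$. Both functions are bounded, and hence $\|G_\lambda-G\|_2^2\le C/T$.

*Step 2: the coefficients.* The mean $\theta_H(v)=\mathbb E\hat\theta_H(v)$ is the Haar coefficient of $G_\lambda(\cdot,v)$. For a nonconstant $H$ with $|I_H|=2^{-j}$, it equals $2^{j/2}$ times the integral of $G_\lambda(\beta,v)-G_\lambda(\beta+2^{-j-1},v)$ over the left half of $I_H$. Boundedness and Lemma 3(a) give
$$|\theta_H(v)|\le C2^{-j/2},\qquad\int\sum_{|I_H|=2^{-j}}|\theta_H(v)|\,dv\le C2^{-j/2}(j+1)^C. \tag{11}$$
These bounds also hold with the constant function included at $j=0$. Multiplying them shows that the omitted levels $2^j>T$ contribute at most $CT^{-1}(\log T)^C$ to the squared error.

*Step 3: the noise.* Let $|I_H|\ge1/T$. The summand in $\hat\theta_H(v)$ has absolute value at most
$$C|I_H|^{-1/2}\lambda^{-1}\cdot\frac wu\,\mathbf 1\{b/u\in I_H\}.$$
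Divide it by $C|I_H|^{-1/2}\lambda^{-1}$, and apply Lemma 2(b) to the positive and negative parts. For each part, $\mathbb EF\le T\int_{I_H\times\mathbb R}G\le CT|I_H|$. With $e=\hat\theta_H(v)-\theta_H(v)$, we get
$$(\mathbb E|e|^q)^{1/q}\le C(\log T)^C\lambda^{-1}T^{-1/2}=C(\log T)^C\,T^{-\varepsilon}\,t. \tag{12}$$

If $|e|\le t/2$, the thresholded coefficient has error at most $\frac32\min(|\theta_H|,t)$. Otherwise its error is at most $|e|+t\le3|e|$. By (12) with $q=4/\varepsilon$,
$$\mathbb E\big[e^2\mathbf 1\{|e|>t/2\}\big]\le(2/t)^{q-2}\,\mathbb E|e|^q\le CT^{-3}.$$
Each thresholded coefficient thus has mean square error at most $C\min(\theta_H^2,t^2)+CT^{-3}$. There are at most $2T$ coefficients, so the second term contributes at most $CT^{-2}\log T$ after integration over $\mathcal V$.

*Step 4: summation.* Consider a level with $2^j\le T$. Bound $\min(\theta_H^2,t^2)$ either by $t^2$ or by $t|\theta_H|$. By (11),
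$$\int_{\mathcal V}\sum_{|I_H|=2^{-j}}\min(\theta_H^2,t^2)\,dv\le C(\log T)^C\min\big(2^jt^2,\;2^{-j/2}t\big)\le C(\log T)^Ct^{4/3},$$
where the last step uses $\min(x,y)\le x^{1/3}y^{2/3}$.

There are $O(\log T)$ levels, and $t^{4/3}=T^{-2/3+8\varepsilon/3}$. The logarithms are absorbed by $T^{\varepsilon/3}$. Parseval's identity and Steps 1–3 complete the proof. $\square$
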